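# Cross-Validated Bayesian Quadrature is Calibrated for Every Square-Integrable Integrand

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian quadrature (BQ) reports an estimate of an integral together with a posterior variance. That variance is useful only if it tracks the true error when the prior is wrong. Naslidnyk (2026) showed that leave-one-out cross-validation of the kernel amplitude achieves this for the Brownian motion kernel in one dimension, when the integrand is an (integrated) fractional Brownian motion. Deterministic integrands, Matérn kernels and higher dimensions were left open.

We show that no model for the integrand is needed if the prior has an unknown constant mean and the nodes are drawn by volume sampling. For Matérn kernels of any order, on smooth domains of any dimension, the expected cross-validated variance and the mean squared error agree up to constant factors for **every** square-integrable integrand and **every** sample size. The constants depend on neither. Maximum likelihood, in contrast, is asymptotically underconfident for every non-constant function in the reproducing kernel Hilbert space. We also prove a finite-sample coverage bound. For an arbitrary kernel, we show that the quadrature rule is unbiased and its jackknife variance estimate is conservative.

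## 1 Introduction

BQ approximates $I=\int f\,d\mathbb P$ by placing a Gaussian process (GP) prior with covariance $\tau^2k$ on $f$ and conditioning on $N$ evaluations. The posterior of $I$ is $\mathcal N(I_{\rm BQ},\tau^2\sigma^2_{\rm BQ})$. Since $\sigma_{\rm BQ}$ is determined by the kernel and the nodes, the integrand affects the error bar only through an estimate $\hat\tau^2$ of the amplitude. Following Naslidnyk (2026, Chapter 5), we measure calibration by the ratio

$$R=\frac{\mathbb E(I-I_{\rm BQ})^2}{\mathbb E[\hat\tau^2\sigma_{\rm BQ}^2]}.\tag{1}$$

A large ratio means overconfidence and a small one means underconfidence.

In that work the nodes are fixed and the expectation is over a random integrand. In practice the integrand is a fixed function of unknown regularity. With fixed nodes, no guarantee can cover all such functions: one that vanishes at the nodes yields $\hat\tau=0$, whatever its integral. We therefore fix $f$ and randomise the nodes, and ask whether one estimated scalar can then correct every misspecification of the prior.

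### 1.1 Contributions

We draw the nodes by volume sampling and compare the cross-validation (CV) and maximum likelihood (ML) estimators.

- **Arbitrary kernels (Theorem 1).** The rule is unbiased, and its mean squared error is at most the expected value of a weighted sum of squared leave-one-out residuals.
- **Calibration for every integrand (Theorem 2).** For Matérn and related kernels, $c\le R_{\rm CV}\le C$ for all non-constant $f\in L^2$ and all $N\ge2$. We find the exact order of the numerator and denominator for each $f$, and do the same for ML.
- **Coverage (Theorem 3).** The interval $I_{\rm BQ}\pm z\hat\tau_{\rm CV}\sigma_{\rm BQ}$ misses $I$ with probability at most $C(z^{-2}+\kappa_N/N)$, where $\kappa_N$ is the kurtosis of the unresolved part of $f$.

Sections 2 and 3 give the background and assumptions. Sections 4 and 5 state the results, and Appendix A contains the proofs.

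### 1.2 Related work

**Random integrands.** Naslidnyk et al. (2025) analyse CV and ML for the Brownian motion kernel. Naslidnyk (2026) proves $R_{\rm CV}\asymp1$ on uniform grids for fractional and once-integrated fractional Brownian motion. Karvonen and Bachoc (2025) study the corresponding property for prediction of Gaussian processes with misspecified smoothness.

**Deterministic integrands.** Karvonen et al. (2020) bound the ML estimator for Sobolev kernels, which limits the rate at which overconfidence can grow. Naslidnyk et al. (2025) give upper bounds on the CV estimator over Hölder classes. Bandoni et al. (2026) bound the worst-case error for independent nodes. Zhu and Li (2026) prove coverage for observations with positive, known noise variance. We know of no two-sided bound on (1) that is uniform over all integrands.

**Determinantal designs.** Belhadji et al. (2020) introduced continuous volume sampling for kernel quadrature and computed its expected worst-case error and its bias. Our variant is a continuous, fixed-size extended L-ensemble (Tremblay et al., 2023). Our first-moment identities adapt those of Belhadji et al. and of Fanuel et al. (2020). Unbiased determinantal quadrature goes back to Ermakov and Zolotukhin (1960).

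**Techniques.** Lemma 1 is an inequality of the type of Efron and Stein (1981). Its discrete form follows from Anari et al. (2019), and our proof uses the method of Boudou et al. (2006). Lemma 4 builds on the energy-decay arguments for Lagrange functions in Hangelbroek et al. (2010). Here they must handle non-local norms, a boundary, and designs with gaps and clusters.

## 2 Background

### 2.1 Bayesian quadrature with an unknown mean

Let $\mathcal X$ be a compact metric space, $\mathbb P$ a non-atomic probability measure on it, and $k$ a continuous, strictly positive definite kernel with reproducing kernel Hilbert space $\mathcal H_k$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb P)$.

The prior is $\mathrm{GP}(0,\tau^2k)$ plus a constant with a flat prior, as in ordinary kriging and Bayes–Sard cubature (Karvonen et al., 2018). On $\mathcal H=\mathcal H_k+\mathbb R$ define the seminorm $|u|_k=\min_{c\in\mathbb R}\|u-c\|_{\mathcal H_k}$, with bilinear form $a(\cdot,\cdot)$.

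For a finite non-empty set $X$, let $\mathcal H_X=\{u\in\mathcal H:u|_X=0\}$. The posterior mean $m_Xf$ is the interpolant of least seminorm, so it is $a$-orthogonal to $\mathcal H_X$. The posterior covariance is $\tau^2k_X$, where $k_X$ is the reproducing kernel of $(\mathcal H_X,a)$. For $X=\{x_1,\dots,x_N\}$, put

$$e_X=f-m_Xf,\qquad v_X(x)=k_X(x,x),$$

$$I_{\rm BQ}=\int m_Xf\,d\mathbb P=\sum_{i=1}^Nw_if(x_i),\qquad\sigma_{\rm BQ}^2=\iint k_X\,d\mathbb P\,d\mathbb P.$$

### 2.2 Amplitude parameter estimation

Let $e_i=e_{X\setminus x_i}(x_i)$ and $v_i=v_{X\setminus x_i}(x_i)$. The leave-one-out predictive likelihood and the marginal likelihood are maximised, respectively, by

$$\hat\tau^2_{\rm CV}=\frac1N\sum_{i=1}^N\frac{e_i^2}{v_i},\qquad\hat\tau^2_{\rm ML}=\frac{|m_Xf|_k^2}{N-1}.$$

### 2.3 Volume sampling

Let $K_X$ be the Gram matrix. The nodes are drawn from

$$\pi_N=Z_N^{-1}\,\Delta(X)\,\mathbb P^{\otimes N},\qquad\Delta(X)=\det(K_X)\,\mathbf 1^\top K_X^{-1}\mathbf 1.\tag{2}$$

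This is volume sampling for the kernel $k+c$ as $c\to\infty$, and it does not involve $f$. Given the other nodes, each node has $\mathbb P$-density proportional to the posterior variance, so Gibbs sampling applies (Oveis Gharan and Rezaei, 2018). For Brownian motion and uniform $\mathbb P$, the design consists of the odd-numbered order statistics of $2N-1$ uniform points.

We write $\mathbb E_n$ for expectation under $\pi_n$, and $\mathbb E=\mathbb E_N$. The mean residual is $\bar e_n=\mathbb E_ne_X$. The intensity $\Lambda_n$ is defined by $\mathbb E_n\sum_i\varphi(x_i)=\int\varphi\Lambda_n\,d\mathbb P$.

## 3 Setting

All results other than Theorem 1 use the following assumptions.

**A1.** $\mathcal X$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$, and $\mathbb P$ has a density bounded above and away from zero.

**A2.** $\mathcal H_k$ is norm-equivalent to the Sobolev space $H^s(\mathcal X)$ for a real $s>d/2$.

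**A3.** There are $\beta\in(0,d/2]$ and $\eta\in(0,s]$ with $\beta+\eta>d/2$ such that the following holds for each $M\ge1$. If $0<r\le t\le M$, and $u,w\in H^s$ are supported in balls of radii $r$ and $t$, with supports at least $t/M$ apart, then

$$|a(u,w)|\le C_M\,(r/t)^\beta\,\|u\|_{H^s}\,\|w\|_{H^s}^{1-\eta/s}\,\big(t^{-s}\|w\|\big)^{\eta/s}.$$

Assumption A3 is a weak Markov property: the prior precision couples distant regions only weakly.

**Proposition 1 (Admissible kernels).** *Assumptions A2 and A3 hold for:*

*(a) the Matérn kernel of any order $\nu>0$ and any lengthscale, with $s=\nu+d/2$, if $\mathcal X$ has $C^\infty$ boundary;*

*(b) the kernel of the inner product $\sum_{i=0}^sc_i\int_{\mathcal X}\nabla^iu\cdot\nabla^iw$, for integer $s>d/2$ and $c_i>0$, on any bounded Lipschitz domain;*

*(c) the Brownian motion kernel $1+\min(x,x')$ on $[0,1]$. The added constant does not affect the posterior.*

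*Proof.* See Section A.5.

The constants in $\lesssim$ and $\asymp$ depend only on $\mathcal X$, $\mathbb P$, $k$ and any exponents in the statement. **They never depend on $f$ or $N$.**

To describe the part of $f$ that $N$ nodes cannot resolve, set $\lambda=N^{-2s/d}$ and

$$f_\lambda=\operatorname*{argmin}_{u\in\mathcal H}\big\{\|f-u\|^2+\lambda|u|_k^2\big\},\qquad g=f-f_\lambda,\qquad D_N(f)=\|g\|.$$

The quantity $D_N(f)$ vanishes only if $f$ is almost everywhere constant.

## 4 Theoretical Analysis

### 4.1 Arbitrary kernels

**Theorem 1 (Guarantees for any kernel).** *In the setting of Section 2, for every $f\in L^2(\mathbb P)$ and $N\ge2$:*

*(i) $\mathbb E\,I_{\rm BQ}=I$;*

*(ii) $\displaystyle\int\frac{\bar e_N^{\,2}}{\Lambda_N}\,d\mathbb P\le\mathbb E(I-I_{\rm BQ})^2\le\mathbb E\sum_{i=1}^Nw_i^2e_i^2$;*

*(iii) $\displaystyle\mathbb E_N[\hat\tau^2_{\rm CV}]\;\mathbb E_{N-1}\!\int v_X\,d\mathbb P=\mathbb E_{N-1}\|f-m_Xf\|^2$.*

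*Proof.* See Section A.1.

Part (iii) says that CV calibrates GP interpolation exactly, on average over the domain. Naslidnyk (2026) points out that this does not imply calibration of BQ, because residuals cancel under integration and posterior covariances accumulate. The next result shows that the two effects balance.

### 4.2 Sobolev kernels

**Theorem 2 (Calibration for every integrand).** *Under A1–A3, for every $f\in L^2(\mathbb P)$ and $N\ge2$,*

$$\mathbb E(I-I_{\rm BQ})^2\;\asymp\;\mathbb E[\hat\tau^2_{\rm CV}\sigma^2_{\rm BQ}]\;\asymp\;\frac{\mathbb E\|f-m_Xf\|^2}{N}\;\asymp\;\frac{D_N(f)^2}{N},\tag{3}$$

$$\mathbb E[\hat\tau^2_{\rm ML}\sigma^2_{\rm BQ}]\;\asymp\;\frac{D_N(f)^2+\lambda|f_\lambda|_k^2}{N}.\tag{4}$$

*Proof.* See Section A.3.

The integrand may be discontinuous, unbounded or analytic. Its regularity may vary across locations and scales, and no self-similarity is required.

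**Corollary 1 (CV against ML).** *Under A1–A3, let $f\in L^2(\mathbb P)$ be non-constant.*

*(i) $R_{\rm CV}\asymp1$ and $R_{\rm ML}\lesssim1$.*

*(ii) If $f\in H^s$, then $R_{\rm ML}\to0$ as $N\to\infty$.*

*(iii) If $f\in H^r$ with $0\le r\le s$, the quantities in (3) are $\lesssim N^{-2r/d-1}\|f\|_{H^r}^2$.*

*Proof.* See Section A.3.

The rate in (iii) is optimal among all randomised methods (Novak, 1988), and it is attained without knowledge of $r$.

## 5 Consequences for credible intervals

Calibration in mean square does not by itself give coverage. Take $f=\mathbf 1_A$ with $\mathbb P(A)=u/N$. Since $\Lambda_N\lesssim N$ (Lemma 5), no node lies in $A$ with probability at least $1-Cu$. The credible interval is then $\{0\}$ and misses $I$. This is the obstruction of Bahadur and Savage (1956). For plain Monte Carlo, Hickernell et al. (2013) exclude it by bounding the kurtosis of $f$. Here the relevant kurtosis is that of the unresolved part,

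$$\kappa_N(f)=\|g\|_{L^4(\mathbb P)}^4\big/\|g\|^4.$$

**Theorem 3 (Finite-sample coverage).** *Under A1–A3, for every non-constant $f\in L^4(\mathbb P)$, $N\ge2$ and $z>0$,*

$$\Pr\big(|I-I_{\rm BQ}|>z\,\hat\tau_{\rm CV}\sigma_{\rm BQ}\big)\lesssim\frac1{z^2}+\frac{\kappa_N(f)}N.$$

**Proposition 2 (Hölder integrands).** *Under A1–A3, let $f$ be a non-constant element of the Hölder space $C^r$ with $0<r<s$. Then*

$$\frac{\kappa_N(f)}N\lesssim N^{r/s-1}\left(\frac{N^{-r/d}\|f\|_{C^r}}{D_N(f)}\right)^2.$$

*For $r=0$ the bound holds for bounded measurable $f$, with the supremum norm.*

*Proofs.* See Section A.4.

The second term in Theorem 3 therefore vanishes polynomially whenever the Hölder exponent is the true smoothness, in the sense that $D_N(f)\ge N^{-r/d-o(1)}$. By (3) and Markov's inequality, the interval is also short: $\hat\tau_{\rm CV}\sigma_{\rm BQ}$ exceeds $z$ times the root mean squared error with probability $\lesssim z^{-2}$.

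## 6 Conclusion

With volume-sampled nodes, a cross-validated amplitude gives the BQ variance the correct order for every square-integrable integrand. Maximum likelihood does so exactly when $\lambda|f_\lambda|_k^2\lesssim D_N(f)^2$, and is otherwise too cautious.

Three questions remain. Our constants are not explicit, so Theorem 3 does not certify nominal Gaussian quantiles. We have not verified A3 for Matérn kernels on domains with corners, although Theorem 1 and Proposition 1(b) apply there. Finally, the proofs use volume sampling essentially, and they do not supply lower bounds for fixed grids.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

For $y\notin X$, the standard rank-one updates are

$$\Delta(X\cup y)=\Delta(X)v_X(y),\quad e_{X\cup y}=e_X-\frac{e_X(y)\,k_X(\cdot,y)}{v_X(y)},\quad v_{X\cup y}=v_X-\frac{k_X(\cdot,y)^2}{v_X(y)}.\tag{5}$$

For $n\ge2$ let $\lambda_n=Z_n/(nZ_{n-1})$. The first update gives the Georgii–Nguyen–Zessin identity

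$$\mathbb E_n\sum_iF(x_i,X\setminus x_i)=\lambda_n^{-1}\,\mathbb E_{n-1}\int F(x,X)\,v_X(x)\,d\mathbb P(x).\tag{6}$$

In particular, $n\lambda_n=\mathbb E_{n-1}\int v_X\,d\mathbb P$ and $\Lambda_n=\mathbb E_{n-1}v_X/\lambda_n$.

**Lemma 1.** *Let $n\ge2$, let $F\in L^2(\pi_n)$ be symmetric, and let $F_i$ be any function of $X\setminus x_i$. Then $\operatorname{Var}_nF\le\sum_i\mathbb E_n(F-F_i)^2$.*

*Proof.* Define the orthogonal projections $Q_iF=F-\mathbb E_n[F\mid X\setminus x_i]$, and let $L=\sum_iQ_i$. We first show that $\mathbb E_n[Q_1F\,Q_2F]\ge0$.

Condition on $X'=\{x_3,\dots,x_n\}$. The pair $(x,y)=(x_1,x_2)$ has density proportional to $v_{X'}(x)v_{X'}(y)-k_{X'}(x,y)^2$. If $n=2$, it is proportional to $k(x,x)+k(y,y)-2k(x,y)$. The kernels $k_{X'}^2$ and $k$ are positive semidefinite, so in both cases the form $b\mapsto\mathbb E[b(x)b(y)]$ is non-positive on a hyperplane. Hence it is non-positive whenever $\mathbb Eb(x)=0$, since otherwise it would be positive definite on $\operatorname{span}\{1,b\}$.

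Centre $F$ conditionally and take $b(x)=\mathbb E[F\mid x]$. Expanding both sides shows that

$$\mathbb E[(F-b(x))(F-b(y))]=\mathbb E(F-b(x)-b(y))^2-\mathbb E[b(x)b(y)]\ge0.$$

Thus $L^2\ge L$ on symmetric functions, and the spectrum of $L$ there lies in $\{0\}\cup[1,\infty)$. Its null space consists of the constants, because $\pi_n$ is equivalent to $\mathbb P^{\otimes n}$. Therefore $\operatorname{Var}_nF\le\sum_i\mathbb E_n(Q_iF)^2\le\sum_i\mathbb E_n(F-F_i)^2$. ∎

The Lagrange functions are $\ell_i=k_{X\setminus x_i}(\cdot,x_i)/v_i$. They satisfy $|\ell_i|_k^2=1/v_i$ and, by (5), $a(m_Xf,\ell_i)=e_i/v_i$. By (6), $\mathbb E_n\sum_if(x_i)^2/v_i<\infty$. Hence $|m_Xf|_k$ and $\|m_Xf\|_\infty$ are square-integrable, which justifies the expectations below. For $\varphi\in L^2$, (6) gives

$$\mathbb E_n\,a(m_Xf,m_X\varphi)=\mathbb E_n\sum_i\varphi(x_i)\frac{e_i}{v_i}=\frac{\langle\varphi,\bar e_{n-1}\rangle}{\lambda_n}.\tag{7}$$

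Taking $\varphi=1$ and $n=N+1$ proves (i). Taking $F=e_X^2/v_X$ in (6) proves (iii). Deleting $x_i$ changes $I_{\rm BQ}$ by $w_ie_i$, so Lemma 1 gives the upper bound in (ii).

The lower bound is a Cramér–Rao argument. For bounded $\varphi$ and small $t$, apply (i) to the probability measure proportional to $(1+t\varphi)\mathbb P$:

$$\mathbb E\Big[\prod_i(1+t\varphi(x_i))\int e_X\,(1+t\varphi)\,d\mathbb P\Big]=0.$$

The coefficient of $t$ gives $\operatorname{Cov}(I_{\rm BQ},\sum_i\varphi(x_i))=\langle\varphi,\bar e_N\rangle$. By Cauchy–Schwarz and Lemma 1,

$$\langle\varphi,\bar e_N\rangle^2\le\operatorname{Var}(I_{\rm BQ})\int\varphi^2\Lambda_N\,d\mathbb P.$$

Letting $\varphi$ run through truncations of $\bar e_N/\Lambda_N$ completes the proof. ∎

### A.2 Auxiliary results

From now on A1–A3 hold and $h=N^{-1/d}$, so that $\lambda=h^{2s}$. The integer $n\ge1$ differs from $N$ by at most a constant. Balls $B(x,t)$ are taken in $\mathcal X$. A function $\chi$ is *smooth at scale $r$* if $|\nabla^i\chi|\lesssim r^{-i}$ for each $i\ge0$. The exponent $C$ may change from line to line.

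We use three standard facts.

**(S1)** There is a constant $K$ such that, if $\operatorname{dist}(\cdot,X)\le\rho$ on the $K\rho$-neighbourhood of a set $A$ in $\mathcal X$, then

$$\|u\|_{L^2(A)}+\rho^{d/2}\|u\|_{L^\infty(A)}\lesssim\rho^s\|u\|_{H^s}+\rho^{d/2}\Big(\sum_iu(x_i)^2\Big)^{1/2}.$$

**(S2)** If $\chi$ is supported in $B(x,t)$ and smooth at scale $r\le t$, then $\|\chi u\|_{H^s}\lesssim\|u\|_{H^s}+r^{-s}\|u\|_{L^2(B(x,2t))}$.

**(S3)** We have $v_X(x)\gtrsim\operatorname{dist}(x,X)^{2s-d}$. Every $n$-point design has $\int v_X\,d\mathbb P\gtrsim h^{2s-d}$ and $\sigma^2_{\rm BQ}\gtrsim h^{2s}$.

Fact (S1) is the local form of the sampling inequality (Arcangéli et al., 2007). To obtain it, extend $u$ to $\mathbb R^d$ (Stein, 1970) and apply the Bramble–Hilbert lemma on a ball of radius $\asymp K\rho$ about each $y\in A$. The nodes in that ball are norming for polynomials of degree below $s$. This bounds $|u(y)|$, and one then squares and integrates over $y$. Fact (S2) follows from the same lemma and the scaled Leibniz rule, first at scale $t$ and then at scale $r$. Fact (S3) follows by testing with bump functions that avoid $X$.

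We also use $\|u\|_{H^s}\lesssim|u|_k+|u(y)|$ for any $y$. In particular, $|\cdot|_k\asymp\|\cdot\|_{H^s}$ on $\mathcal H_X$.

Let $k_0$ be $k$ centred in both arguments. Let $T$ be its integral operator on the mean-zero functions in $L^2(\mathbb P)$. Then $a(T\varphi,u)=\langle\varphi,u\rangle$, and by A2 the eigenvalues of $T$ satisfy $0<\xi_j\lesssim j^{-2s/d}$. Moreover,

$$g=\lambda(T+\lambda)^{-1}(f-I),\qquad a(f_\lambda,u)=\lambda^{-1}\langle g,u\rangle\quad(u\in\mathcal H).\tag{8}$$

**Lemma 2 (Mean residual).** *We have $\bar e_n=b_n(T)(f-I)$ with $b_n(\xi)\asymp\lambda/(\lambda+\xi)$. For $n\ge2$, $\lambda_{n+1}\le\lambda_n\asymp\lambda$.*

*Proof.* Let $\Sigma_m$ be the $m$-th elementary symmetric function of the $\xi_j$, and let $\Sigma_m^{(j)}$ be the same with $\xi_j$ omitted. The Cauchy–Binet formula for $k_0+c$, with $c\to\infty$, gives $Z_n=n!\,\Sigma_{n-1}$. Thus $\lambda_n=\Sigma_{n-1}/\Sigma_{n-2}$, which is non-increasing by Newton's inequalities.

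Each monomial of $\Sigma_m$ has at least $m-q$ indices above $q$. Hence $(m-q)\Sigma_m\le\Sigma_{m-1}\sum_{j>q}\xi_j$, and $q=\lfloor m/2\rfloor$ gives $\lambda_n\lesssim\lambda$. The reverse bound follows from (6) and (S3).

Taking $\varphi=k_0(x,\cdot)$ in (7) gives $\bar e_n=f-I-T\bar e_{n-1}/\lambda_n$, with $\bar e_1=f-I$. This recursion is solved by $b_n(\xi_j)=\Sigma^{(j)}_{n-1}/\Sigma_{n-1}$, which is non-increasing in $n$ by Newton's inequalities. Since $b_n+\xi b_{n-1}/\lambda_n=1$,

$$\frac{\lambda_{n+1}}{\lambda_{n+1}+\xi}\le b_n(\xi)\le\frac{\lambda_n}{\lambda_n+\xi}\qquad(n\ge2).$$

If $n=1$, then $N$ is bounded and the claim is trivial. ∎

Using $\beta+\eta>d/2$, fix $\gamma\in(0,1/2]$ and $\alpha>0$ so small that

$$\mu:=d/2+\alpha+\gamma s\le\beta+\eta(1-\gamma).$$

We measure the gaps of the design, as seen from $x$, by

$$\omega_X(x)=\max\Big\{1,\ \sup_{y\in\mathcal X}\frac{\operatorname{dist}(y,X)}{h(1+|y-x|/h)^\gamma}\Big\}.$$

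**Lemma 3 (Gaps).** *For each $p\ge0$ there is an integer $q$ such that, for every $x$ and every $\Phi(X)\ge0$ that is non-decreasing under inclusion,*

$$\mathbb E_n[\omega_X(x)^p\,\Phi]\lesssim\mathbb E_n\Phi+\mathbb E_{n+q}\Phi.$$

*Proof.* Suppose $\operatorname{dist}(y,X)>t$. Add $q$ points in $B(y,t/2)$, each at distance at least $c_qt$ from those added before. Each point ranges over a set of measure $\gtrsim t^d$. By (5) and (S3), each multiplies $\Delta$ by a factor $\gtrsim t^{2s-d}$.

The added points are exactly the nodes in $B(y,t)$, so the $\binom{n+q}q$ ways to label them give disjoint events. Also $Z_{n+q}/Z_n=q!\binom{n+q}q\lambda_{n+1}\cdots\lambda_{n+q}$. Lemma 2 now gives

$$\mathbb E_n\big[\Phi\,\mathbf 1\{\operatorname{dist}(y,X)>t\}\big]\lesssim(h/t)^{2sq}\,\mathbb E_{n+q}\Phi.$$

If $\omega_X(x)>L\ge2$, then some point $y$ of a fixed maximal $h$-separated set has $\operatorname{dist}(y,X)>\frac L4h(1+|y-x|/h)^\gamma$. For $2sq\gamma>d$, summing over that set gives $\mathbb E_n[\Phi\mathbf 1\{\omega_X(x)>L\}]\lesssim L^{-2sq}\mathbb E_{n+q}\Phi$. Take also $2sq>p$ and sum over dyadic $L$. ∎

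Let $A_0=B(x,h)$ and $A_i=B(x,2^ih)\setminus B(x,2^{i-1}h)$. For a function $\varphi$, define

$$\varphi_*(x)^2=\varphi(x)^2+\sum_{i\ge0}\frac{2^{-i\alpha}}{(2^ih)^d}\int_{B(x,2^ih)}\varphi^2\,d\mathbb P,\qquad\Phi_\varphi(X)=h^{2s}|m_X\varphi|_k^2+h^d\sum_{y\in X}\varphi(y)^2.$$

By Young's inequality, $\|\varphi_*\|_{L^p}\lesssim\|\varphi\|_{L^p}$ for $p\in\{2,4,\infty\}$. The functional $\Phi_\varphi$ is non-decreasing in $X$.

The next lemma is deterministic and requires no separation between nodes.

**Lemma 4 (Localisation).** *For every finite non-empty $X$ and every $x$, write $\omega=\omega_X(x)$, $v=v_X(x)$ and $G=k_X(x,\cdot)$. Then:*

*(a) $v\lesssim\omega^Ch^{2s-d}$ and $G(y)^2\lesssim\omega^C(1+|x-y|/h)^{-d-2\alpha}\,v\,v_X(y)$;*

*(b) $\|G\|^2\lesssim\omega^Ch^{2s}v$ and $\int|G\varphi|\,d\mathbb P\lesssim\omega^Ch^{s+d/2}\sqrt v\,\varphi_*(x)$;*

*(c) if $\varphi$ vanishes outside $A_i$, then $|m_X\varphi(x)|\lesssim\omega^C2^{-i\alpha}(2^ih)^{-d/2}\,\Phi_\varphi(X)^{1/2}$.*

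*Proof.* We will choose a large integer $M$ and then a small $\delta\le1/M$. Until then, the constants in $\lesssim$ depend on neither. Let $J$ be the least integer with $2^{J(1-\gamma)}\ge\omega/\delta$, and set

$$t_j=2^{J+j}h,\qquad\rho_j=\omega h(t_j/h)^\gamma,\qquad\delta_j=\rho_j/t_j\le\delta\,2^{-j(1-\gamma)}.$$

For small $\delta$, (S1) applies on $B(x,4t_j)$ with $\rho\asymp\rho_j$. Let $u\in\mathcal H_X$, and let $\chi$ be supported in $B(x,2t_j)$ and smooth at scale $t_j/M$. Then (S1) and (S2) give

$$\|u\|_{L^2(B(x,4t_j))}\lesssim\rho_j^s|u|_k,\qquad\|\chi u\|_{H^s}\lesssim|u|_k,\qquad|u(x)|\lesssim\rho_0^{s-d/2}|u|_k.\tag{9}$$

**Step 1: decay of the tail energy.** Let $\chi_j$ be a radial cutoff, smooth at scale $t_j$, equal to $1$ on $B(x,t_j)$ and to $0$ outside $B(x,5t_j/4)$. Put $\chi_{-1}=\chi_{-2}=0$ and $F_j=|(1-\chi_j)G|_k$. We claim that

$$F_j\lesssim2^{-j\mu}\sqrt v.\tag{10}$$

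For $j\le0$ this follows from (9), since $|G|_k^2=v$.

For $j\ge0$, split $\{3t_j/2\le|y-x|\le2t_j\}$ into $M$ shells of equal width. In the $m$-th shell take a radial bump $\vartheta_m$, smooth at scale $t_j/M$ and equal to $1$ on the middle third. For any choice of signs, (9) applied to $(1-\chi_j)G$ gives $|\sum_m\pm\vartheta_mG|_k\lesssim F_j$. Averaging the square over the signs shows that some bump $\vartheta$ has $|\vartheta G|_k\lesssim M^{-1/2}F_j$.

Write $1-\vartheta=\vartheta_-+\vartheta_+$, the parts inside and outside that middle third, and let $w=\vartheta_+G$. Since $a(G,w)=w(x)=0$,

$$|w|_k^2=-a(\vartheta G,w)-\sum_{i=0}^{j+1}\sum_{l>j}a(u_i,w_l),$$

where $u_i=(\chi_i-\chi_{i-1})\vartheta_-G$ and $w_l=(\chi_l-\chi_{l-1})w$. By (9),

$$\|u_i\|_{H^s}\lesssim F_{i-2},\qquad\|w_l\|_{H^s}\lesssim|w|_k,\qquad t_l^{-s}\|w_l\|\lesssim\delta_l^s|w|_k.$$

The supports of $u_i$ and $w_l$ lie in $B(x,2t_i)$ and $B(x,2t_l)$ and are $\gtrsim t_l/M$ apart. Also $w_l=0$ unless $t_l\lesssim1$. So A3 gives $|a(u_i,w_l)|\le C_M2^{-(l-i)\beta}\delta_l^\eta F_{i-2}|w|_k$.

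Sum over $l$ and use $F_{j+1}=|(1-\chi_{j+1})w|_k\lesssim|w|_k$ to obtain

$$F_{j+1}\le CM^{-1/2}F_j+C_M\,\delta^\eta\,2^{-j\mu}\sum_{i=0}^{j+1}2^{i\beta}F_{i-2}.$$

Since $\mu>\beta$, (10) follows by induction once $M$ is large and then $\delta$ is small. Fix these values, so that $2^J\lesssim\omega^2$.

**Step 2: parts (a) and (b).** The last bound in (9) gives $v\lesssim\rho_0^{2s-d}$. If $\chi_j(y)=0$, the reproducing property gives $|G(y)|\le v_X(y)^{1/2}F_j$. Taking the largest such $j\ge-1$ proves (a).

For $i=J+j$ with $j\ge0$, the cutoff $\chi_{j-2}$ vanishes on $A_i$, so (9) gives $\|G\|_{L^2(A_i)}\lesssim\rho_j^sF_{j-2}$. For $i<J$ it gives the bound $\rho_0^s\sqrt v$. In both cases

$$\|G\|_{L^2(A_i)}\lesssim\omega^Ch^s\,2^{-i(d/2+\alpha)}\sqrt v.$$

Summation and Cauchy–Schwarz give (b).

**Step 3: part (c).** Let $U=m_X\varphi$ and $\Psi=h^{-s}\Phi_\varphi^{1/2}$. Because $s>d/2$ and $\rho_j\ge h$, we have $\|U\|_{H^s}\lesssim\Psi$ and, by (S1),

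$$\|U\|_{L^2(B(x,4t_j))}+\rho_j^{d/2}|U(x)|\lesssim\rho_j^s\Psi.$$

The case $j=0$ proves (c) for $i<J+3$.

For $i=J+j$ with $j\ge3$, put $b=(\chi_j-\chi_{j-2})U$. Then $\|b\|_{H^s}\lesssim\Psi$ by (S2), and $t_j^{-s}\|b\|\lesssim\delta_j^s\Psi$. Since $b=\varphi$ on $X$, we have $b-U\in\mathcal H_X$. Since also $b(x)=0$, it follows that $U(x)=-a(G,b)$.

Split $G=(1-\chi_{j-3})G+\sum_{l=0}^{j-3}(\chi_l-\chi_{l-1})G$. Apply Cauchy–Schwarz to the first term and A3 to the others:

$$|U(x)|\lesssim\Psi\Big(F_{j-3}+\delta_j^\eta\sum_{l=0}^{j-3}2^{-(j-l)\beta}F_{l-2}\Big)\lesssim2^{-j\mu}\sqrt v\,\Psi.$$

Together with (a), this proves (c). ∎

**Lemma 5 (Local moments).** *We have $\Lambda_n\lesssim N$. For each $p\ge0$ and all $x,y$,*

$$\mathbb E_n[\omega_X(y)^p\,(m_X\varphi(x))^2]\lesssim\varphi_*(x)^2,\qquad\mathbb E_n[\omega_X(y)^p\,e_X(x)^2]\lesssim g_*(x)^2.$$

*Proof.* We have $\Lambda_1=1$. For $n\ge2$, the bound on $\Lambda_n=\mathbb E_{n-1}v_X/\lambda_n$ follows from Lemmas 2, 3 and 4(a). Together with (7) and Lemma 2, it gives $\mathbb E_n\Phi_\varphi\lesssim\|\varphi\|^2$.

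By Lemma 4(c) and Cauchy–Schwarz,

$$(m_X\varphi(x))^2\lesssim\omega_X(x)^C\sum_i2^{-i\alpha}(2^ih)^{-d}\,\Phi_{\varphi\mathbf 1_{A_i}}(X).$$

Use $\omega_X(y)^p\omega_X(x)^C\le\omega_X(y)^{2p}+\omega_X(x)^{2C}$ and apply Lemma 3 to each term. This proves the first moment bound.

By (8), $(f_\lambda-m_Xf_\lambda)(x)=a(f_\lambda,G)=\lambda^{-1}\langle g,G\rangle$. Hence

$$e_X(x)=\lambda^{-1}\langle g,G\rangle+g(x)-m_Xg(x).$$

By Lemma 4(a,b), the first term is $\lesssim\omega_X(x)^Cg_*(x)$ in absolute value. The second moment bound follows. ∎

### A.3 Proofs for Section 4.2

**Proof of Theorem 2.** Write $D=D_N(f)$. By Lemma 2 and (8), $\|\bar e_n\|\asymp D$. Jensen's inequality and Lemma 5 then give $\mathbb E_n\|e_X\|^2\asymp D^2$.

*Integration error.* Theorem 1(ii) and $\Lambda_N\lesssim N$ give $\mathbb E(I-I_{\rm BQ})^2\gtrsim D^2/N$. Conversely, $w_i=\int\ell_i\,d\mathbb P$, so (6) and Lemmas 4(b) and 5 give

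$$\mathbb E\sum_iw_i^2e_i^2=\frac1{\lambda_N}\mathbb E_{N-1}\int\frac{\big(\int k_X(x,y)\,d\mathbb P(y)\big)^2}{v_X(x)}\,e_X(x)^2\,d\mathbb P(x)\lesssim h^d\|g_*\|^2\lesssim\frac{D^2}N.$$

*Cross-validation.* By (S3) and Lemma 4(a,b),

$$\lambda\lesssim\sigma^2_{\rm BQ}(X)\lesssim\lambda\int\omega_X(y)^C\,d\mathbb P(y).\tag{11}$$

By (6), $\mathbb E\hat\tau_{\rm CV}^2\asymp D^2/(N\lambda)$, which gives the lower bound. Deleting a node can only increase $\sigma^2_{\rm BQ}$. So (6), (11) and Lemma 5 give

$$\mathbb E[\hat\tau^2_{\rm CV}\sigma^2_{\rm BQ}]\le\frac{\mathbb E_{N-1}[\sigma^2_{\rm BQ}\|e_X\|^2]}{N\lambda_N}\lesssim\frac{D^2}N.$$

*Maximum likelihood.* For $n\ge2$, (7), (8) and Lemma 2 give

$$\lambda\,\mathbb E_n|m_Xf|_k^2\asymp\langle f,g\rangle=D^2+\lambda|f_\lambda|_k^2.$$

Now use (11), and apply Lemma 3 with $\Phi=|m_Xf|_k^2$. ∎

**Proof of Corollary 1.** Part (i) is immediate. For (ii), let $f_j$ be the coefficients of $f-I$ in the eigenbasis of $T$, so that $|f|_k^2=\sum_jf_j^2/\xi_j<\infty$. By dominated convergence, $|f_\lambda|_k\to|f|_k>0$ and

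$$\frac{D^2}\lambda=\sum_j\frac{\lambda\xi_j}{(\lambda+\xi_j)^2}\,\frac{f_j^2}{\xi_j}\to0.$$

For (iii), the linear map $f\mapsto g$ satisfies $\|g\|\le\|f\|$ and $\|g\|\le h^s|f|_k$. Interpolate between $L^2$ and $H^s$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 3.** Since $\kappa_N\ge1$, we may assume $N\ge4$. In this proof we multiply $k_X$, $v_X$ and $\lambda_n$ by $h^{d-2s}$. This preserves (6) and the updates for $e_X$ and $v_X$, and makes $\lambda_n\asymp1/N$. We drop the subscript $X$ from $e$, $v$ and $\omega$, and set

$$Q=\|g\|_{L^4}^4,\qquad c^2=\frac{k_X(x,y)^2}{v(x)v(y)},\qquad W(x,y)=(1+|x-y|/h)^{-d-2\alpha}.$$

Then $\int W(x,y)\,d\mathbb P(x)\lesssim1/N$. Lemma 4 gives $v(y)\lesssim\omega(y)^C$, $c^2\lesssim\omega(y)^CW$ and

$$\int|k_X(\cdot,y)\,g|\,d\mathbb P\lesssim\frac{\omega(y)^C\sqrt{v(y)}\,g_*(y)}N,\qquad\|k_X(\cdot,y)\|^2\lesssim\frac{\omega(y)^Cv(y)}N.\tag{12}$$

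The terms $e_i^2/v_i$ can be heavy-tailed, so we bound their sum from below through a regularised statistic. For a constant $\varepsilon>0$, let

$$\psi(x,X)=\frac{g(x)e(x)}{v(x)+\varepsilon},\quad S=\sum_i\psi(x_i,X\setminus x_i),\quad Y=\int\psi\,v\,d\mathbb P,\quad V=\int v\,d\mathbb P.$$

**Step 1: the mean of $S$.** By (6), $\mathbb ES=\mathbb E_{N-1}Y/\lambda_N$. By Lemma 5,

$$|\mathbb E_{N-1}Y-\langle g,\bar e_{N-1}\rangle|\lesssim D^2\,\sup_x\Big(\mathbb E_{N-1}\frac{\varepsilon^2}{(v(x)+\varepsilon)^2}\Big)^{1/2}.$$

Here $v(x)\gtrsim(\operatorname{dist}(x,X)/h)^{2s-d}$ by (S3). Also $\Pr(\operatorname{dist}(x,X)\le uh)\lesssim u^d$, because $\Lambda_{N-1}\lesssim N$. So the supremum tends to $0$ with $\varepsilon$, uniformly in $N$. Lemma 2 gives $\langle g,\bar e_{N-1}\rangle\asymp D^2$. We can therefore fix $\varepsilon$, independently of $f$ and $N$, so that $\mathbb ES\asymp ND^2$.

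**Step 2: fluctuations of $Y$ and $V$.** Write $\partial_yF=F(X\cup y)-F(X)$ and $\Gamma_n(F)=\mathbb E_n\int v(y)(\partial_yF)^2\,d\mathbb P(y)$. Lemma 1 and (6) give $\operatorname{Var}_{n+1}F\lesssim N\Gamma_n(F)$.

Adding $y$ multiplies $v(x)$ by $1-c^2$, so it changes $v/(v+\varepsilon)$ by at most $c^2$. Hence

$$|\partial_yV|=\frac{\|k_X(\cdot,y)\|^2}{v(y)},\qquad|\partial_yY|\le\frac{|e(y)|}{v(y)}\int|k_X(\cdot,y)g|\,d\mathbb P+\int|g(x)e(x)|\,c^2\,d\mathbb P(x).$$

By (12) and Cauchy–Schwarz,

$$v(y)(\partial_yY)^2\lesssim\omega(y)^C\Big(\frac{e(y)^2g_*(y)^2}{N^2}+\frac1N\int W(x,y)\,g(x)^2e(x)^2\,d\mathbb P(x)\Big).$$

Lemmas 3 and 5 give $\Gamma_n(V)\lesssim N^{-2}$ and $\Gamma_n(Y)\lesssim QN^{-2}$. So $\operatorname{Var}_{N-2}V\lesssim1/N$ and $\operatorname{Var}_{N-2}Y\lesssim Q/N$. Since $\mathbb E_{N-2}V\asymp1$, applying (6) to $Y(X\cup y)$ gives

$$|\mathbb E_{N-1}Y-\mathbb E_{N-2}Y|=\frac{\big|\operatorname{Cov}_{N-2}(Y,V)+\mathbb E_{N-2}\int v(y)\,\partial_yY\,d\mathbb P(y)\big|}{\mathbb E_{N-2}V}\lesssim\frac{\sqrt Q}N.\tag{13}$$

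**Step 3: the variance of $S$.** By (6) and Lemma 5, the diagonal part of $\mathbb ES^2$ is $\lesssim NQ$. Applying (6) twice, the off-diagonal part equals

$$\frac1{\lambda_N\lambda_{N-1}}\mathbb E_{N-2}\iint g(x)g(y)\,e_{X\cup y}(x)\,e_{X\cup x}(y)\,\Theta\,d\mathbb P\,d\mathbb P,$$

where

$$\Theta=\frac{v(x)v(y)(1-c^2)}{(v(x)(1-c^2)+\varepsilon)(v(y)(1-c^2)+\varepsilon)}.$$

Let $\Theta_0$ be the same expression with $c=0$. Both are at most $\min(v(x),v(y))/\varepsilon$, and each is at least $1-c^2$ times the other. Moreover $c^2\min(v(x),v(y))\le|k_X(x,y)|$. So $|\Theta-\Theta_0|+c^2\Theta\lesssim|k_X(x,y)|$. By (5),

$$e_{X\cup y}(x)\,e_{X\cup x}(y)=(1+c^2)e(x)e(y)-k_X(x,y)\Big(\frac{e(x)^2}{v(x)}+\frac{e(y)^2}{v(y)}\Big).$$

The double integral therefore differs from $Y^2=\iint g(x)g(y)e(x)e(y)\Theta_0\,d\mathbb P\,d\mathbb P$ by at most a constant times

$$\iint|g(x)g(y)|\,e(x)^2\,|k_X(x,y)|\,d\mathbb P\,d\mathbb P.$$

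By (12) and Lemma 5, this has expectation $\lesssim Q/N$. Now use Step 2, $\lambda_N\le\lambda_{N-1}$ and $|\mathbb E_nY|\lesssim D^2\le\sqrt Q$:

$$\mathbb ES^2\le CNQ+\lambda_N^{-2}(\mathbb E_{N-2}Y)^2\le C'NQ+(\mathbb ES)^2.$$

**Step 4: conclusion.** The sum $\sum_ig(x_i)^2$ has mean $\lesssim ND^2$ and, by Lemma 1, variance $\lesssim NQ$. By Chebyshev's inequality, outside an event of probability $\lesssim\kappa_N/N$ we have both $S\gtrsim ND^2$ and $\sum_ig(x_i)^2\lesssim ND^2$. Since

$$S^2\le\varepsilon^{-1}\sum_i\frac{e_i^2}{v_i}\,\sum_ig(x_i)^2,$$

it follows that $\sum_ie_i^2/v_i\gtrsim ND^2$. Undoing the rescaling and using (S3) gives $\hat\tau^2_{\rm CV}\sigma^2_{\rm BQ}\gtrsim D^2/N$. Chebyshev's inequality and (3) complete the proof. ∎

**Proof of Proposition 2.** In the notation of Lemma 2,

$$\frac\lambda{\lambda+\xi_j}=\frac{\sum_{m\ge0}\lambda^{-m}\Sigma_m^{(j)}}{\sum_{m\ge0}\lambda^{-m}\Sigma_m}.$$

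So $g$ is a convex combination of the $\bar e_{m+1}$, with weights proportional to $\lambda^{-m}\Sigma_m$. Lemma 5, applied at each sample size, gives $\|\bar e_{m+1}\|_\infty\lesssim\|f\|_\infty$. Hence $\|g\|_\infty\lesssim\|f\|_\infty$.

If $f\in H^s$, then $\|g\|\le h^s|f|_k$ and $|g|_k\le|f|_k$. The Gagliardo–Nirenberg inequality gives $\|g\|_\infty\lesssim h^{s-d/2}|f|_k$.

For $\|f\|_{C^r}=1$, smoothing at scale $t=h^{1-d/(2s)}$ gives a function $u$ with $\|f-u\|_\infty\lesssim t^r$ and $|u|_k\lesssim t^{r-s}$. Apply the first bound to $f-u$ and the second to $u$. This gives $\|g\|_\infty\lesssim t^r$, and the claim follows from $\kappa_N\le\|g\|_\infty^2/D^2$. ∎

### A.5 Proof of Proposition 1

Assumption A2 is classical in each case. For A3, we use

$$a(u,w)=\langle u,w\rangle_{\mathcal H_k}-\frac{\langle u,1\rangle_{\mathcal H_k}\langle w,1\rangle_{\mathcal H_k}}{\|1\|^2_{\mathcal H_k}}.\tag{14}$$

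In case (c), $a(u,w)=\int u'w'=0$. In case (b), the first term of (14) vanishes, and the second is $\lesssim\|u\|_{L^1}\|w\|_{L^1}\lesssim r^{d/2}\|u\|_{H^s}\|w\|$. So A3 holds with $\beta=d/2$ and $\eta=s$.

In case (a), we prove A3 with $\eta=1/4$ and $\beta=d/p-d/2$ for any $p\in(1,2)$. Taking $p$ close to $1$ then gives $\beta+\eta>d/2$. Constants may now depend on $M$.

**The extension operator.** Let $\mathcal A$ be the Fourier multiplier $(c_0+|\xi|^2)^s$ associated with the kernel, where $c_0>0$. Write $(\cdot,\cdot)$ for the Lebesgue pairing on $\mathbb R^d$. Let $Eu$ be the extension of $u$ that minimises $(\mathcal AU,U)$. Up to a constant factor, $\langle u,w\rangle_{\mathcal H_k}=(\mathcal AEu,\tilde w)$ for every $H^s$ extension $\tilde w$ of $w$. In particular,

$$(\mathcal AEu,\zeta)=0\quad\text{whenever }\zeta|_{\mathcal X}=0.\tag{15}$$

Write $H^\sigma_q$ for the Bessel potential spaces and $q'$ for the conjugate exponent. We use the following result (Eskin, 1981, for $q=2$; Grubb, 2015, Theorem 4.4, with order $-2s$ and factorisation index $-s$).

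> For $1<q<\infty$ and $-1/q'<\theta<1/q$, the map $\phi\mapsto(\mathcal A^{-1}\phi)|_{\mathcal X}$ is Fredholm from $\{\phi\in H_q^{-s+\theta}(\mathbb R^d):\operatorname{supp}\phi\subseteq\mathcal X\}$ to $H_q^{s+\theta}(\mathcal X)$. Its null space does not depend on $(\theta,q)$.

This map is injective for $(0,2)$ by positivity, and its adjoint is the same map for $(-\theta,q')$. It is therefore always bijective. Hence $E:H_q^{s+\theta}(\mathcal X)\to H_q^{s+\theta}(\mathbb R^d)$ is bounded throughout this range.

Let $U=Eu$. Since $u$ is supported in a ball of radius $r$, scaling and Poincaré's inequality give

$$\|U\|_{H^s_p}\lesssim\|u\|_{H^s_p(\mathcal X)}\lesssim r^\beta\|u\|_{H^s}.\tag{16}$$

**Scaled norms.** Fix $x\in\operatorname{supp}w$ and put $[V]_{\sigma,q}=t^{\sigma-d/q}\|V\|_{H^\sigma_q(\mathbb R^d)}$ for $0<\sigma<2s$. Suppose $V$ vanishes on $\mathcal X$ outside a ball of radius $t$. By Poincaré's inequality, its $L^q$ norm on the Euclidean ball of radius $t'\ge t$ about $x$ is $\lesssim t'^\sigma\|V\|_{H^\sigma_q}$. For $t'\gtrsim1$ this is trivial.

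Consequently $[V]_{\sigma,q}$ controls the $H^\sigma_q$ norm of $V(x+t\,\cdot)$ on bounded sets. It also controls the tail $\int|V(x+ty)|(1+|y|)^{-d-2s}\,dy$.

In the variable $y$, we have $\mathcal A=t^{-2s}(\mathcal A_1+\mathcal A_2)$, with the following properties uniformly in $t\le M$. The operator $\mathcal A_1$ is pseudodifferential of order $2s$, with kernel supported in any prescribed neighbourhood of the diagonal. The operator $\mathcal A_2$ is convolution with a function that is $O((1+|y|)^{-d-2s})$.

**Bootstrap.** Choose an extension $\tilde w$ of $w$ supported within $t/(4M)$ of $\operatorname{supp}w$, with comparable $L^2$ and $H^s$ norms. Choose cutoffs $\chi_0,\dots,\chi_{d+1}$ on $\mathbb R^d$, smooth at scale $t$ and supported within $t/(2M)$ of $\operatorname{supp}w$. Require each to equal $1$ on a $ct$-neighbourhood of the support of the next, and the last to equal $1$ on a $ct$-neighbourhood of $\operatorname{supp}\tilde w$. Each $\chi_iU$ vanishes on $\mathcal X$.

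For a test function $\phi$, let $\zeta=\mathcal A^{-1}\phi-E((\mathcal A^{-1}\phi)|_{\mathcal X})$. Then $\zeta$ vanishes on $\mathcal X$, and $\|\zeta\|_{H_{q'}^{s-\theta}}\lesssim\|\phi\|_{H_{q'}^{-s-\theta}}$. Using (15) twice,

$$(\chi_iU,\phi)=(\mathcal A(\chi_iU),\zeta)=([\mathcal A,\chi_i]U,\zeta).$$

For $i\ge1$, the commutator $[\mathcal A_1,\chi_i]$ has order $2s-1$, has compactly supported output, and acts only on $\chi_{i-1}U$. The contribution of $\mathcal A_2$ is bounded by the product of the tails of $U$ and $\zeta$. Sobolev embedding and duality therefore give

$$[\chi_iU]_{s+\theta,q}\lesssim[\chi_{i-1}U]_{s,q_0}+[U]_{s,p}$$

whenever $p\le q_0\le q\le2$, $0\le\theta\le1/4$ and $\theta+d/q_0-d/q\le1$.

Start from $[\chi_0U]_{s,p}\lesssim[U]_{s,p}$. Take $d$ steps with $\theta=0$ to raise the exponent from $p$ to $2$, and then one step with $\theta=1/4$. This yields $[\chi_{d+1}U]_{s+1/4,2}\lesssim[U]_{s,p}$. The same splitting of $\mathcal A$, together with (16), now gives

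$$|(\mathcal AU,\tilde w)|\lesssim t^{d-2s}\,[U]_{s,p}\,[\tilde w]_{s-1/4,2}\lesssim(r/t)^\beta\|u\|_{H^s}\,t^{-1/4}\|\tilde w\|_{H^{s-1/4}}.$$

Finally, $E1\in H^s_{p'}\cap H^{s+1/4}$. So $|\langle u,1\rangle_{\mathcal H_k}|\lesssim r^\beta\|u\|_{H^s}$ and $|\langle w,1\rangle_{\mathcal H_k}|\lesssim\|\tilde w\|_{H^{s-1/4}}$, and the second term of (14) obeys the same bound. Interpolating $H^{s-1/4}$ between $L^2$ and $H^s$ gives A3. ∎

## References

- Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave polynomials II. *STOC*.
- Arcangéli, R., López de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing. *Numer. Math.* 107.
- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
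- Bandoni, E., Robert, C. P. and Stoehr, J. (2026). Rate-optimal randomised kernel quadrature. arXiv:2605.18134.
- Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. *ICML*.
- Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Ermakov, S. M. and Zolotukhin, V. G. (1960). Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* 5.
- Eskin, G. (1981). *Boundary Value Problems for Elliptic Pseudodifferential Equations*. AMS.
- Fanuel, M., Schreurs, J. and Suykens, J. A. K. (2020). Determinantal point processes implicitly regularize semi-parametric regression problems. arXiv:2011.06964.
- Grubb, G. (2015). Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators. *Adv. Math.* 268.
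- Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- Hickernell, F. J., Jiang, L., Liu, Y. and Owen, A. B. (2013). Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. *MCQMC 2012*.
- Karvonen, T. and Bachoc, F. (2025). Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810.
- Karvonen, T., Oates, C. J. and Särkkä, S. (2018). A Bayes–Sard cubature method. *NeurIPS*.
- Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J. and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.* 8.
- Naslidnyk, M. (2026). *Scalable Kernel-Based Distances for Statistical Inference and Integration*. PhD thesis, University College London. arXiv:2602.21846.
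- Naslidnyk, M., Kanagawa, M., Karvonen, T. and Mahsereci, M. (2025). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior. *SIAM/ASA J. Uncertain. Quantif.* 13.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Oveis Gharan, S. and Rezaei, A. (2018). A polynomial time MCMC method for sampling from continuous DPPs. arXiv:1810.08867.
- Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- Tremblay, N., Barthelmé, S., Usevich, K. and Amblard, P.-O. (2023). Extended L-ensembles: a new representation for determinantal point processes. *Ann. Appl. Probab.* 33.
- Zhu, H. and Li, C. (2026). Scalable Bayesian quadrature via operator-adapted features. arXiv:2610.38212.
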